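# An elementary proof of subsequential convergence for the Lampariello–Sagratella bilevel scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider optimistic bilevel problems with continuously differentiable, jointly convex objectives and fixed compact convex feasible sets. For these problems, Lampariello and Sagratella proposed an alternating scheme. They proved that each of its cluster points yields an equilibrium of a generalized Nash game and a stationary point of the value function reformulation, relaxed by a tolerance $\varepsilon>0$. We give a short, self-contained proof of their theorem. It uses only the monotonicity of the objective values and a comparison with fixed test points, and it gives the multiplier by a formula. It needs no set-valued analysis, subdifferential calculus, multiplier theorem or estimate on the steps, and it allows the proximal parameter to be zero.

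**Keywords** Bilevel programming · Generalized Nash equilibrium problems (GNEP) · Value function · Convergence analysis

## 1 Introduction

The value function reformulation of a bilevel program is nonconvex and implicitly defined. Lampariello and Sagratella [5] showed that stationary points of its relaxation can nonetheless be approached by solving two convex programs in turn. They assume smooth, jointly convex objectives and compact convex feasible sets, with the follower's set independent of the leader's decision. Their main result, [5, Theorem 4.1], says that every cluster point of this scheme gives both an equilibrium of a Generalized Nash Equilibrium Problem (GNEP) and a stationary point of the relaxed problem.

The original proof obtains the smoothness of the value function from subdifferential theory [8]. It then shows that the steps vanish and invokes stability theorems [1] to get the continuity of the subproblem's solution mapping. Finally, it passes from fixed points to equilibria, to Karush–Kuhn–Tucker (KKT) points and to stationary points.

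Other routes come from the literature on difference-of-convex constraints, since the scheme linearizes the concave part of such a constraint. One can take limits in the subproblems' optimality conditions, provided that the multipliers stay bounded (see [11] and, for a penalty method, [12]). One can also use epigraphical arguments [9]. The works closest to ours are those of Pang, Razaviyayn and Alvarado [7], who test the subproblems at strictly feasible points, and of Dolgopolik [4], who compares objective values rather than iterates, in the tradition of Zangwill [13].

We borrow these last two ideas. Together they remove the need for both a step estimate and a stability theorem. They leave a single inequality, from which the multiplier, stationarity and the equilibrium property follow directly. Two further devices are classical. Differentiating a value function by squeezing it is familiar from envelope theorems [2, 3, 6]. Our construction of the multiplier is a direct proof of the one-constraint case of Slater's theorem [10], modeled on the extension step of the Hahn–Banach theorem. Our contribution is the reduction of the whole theorem to these elementary steps, all of which are proved below.

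In Sect. 2 we describe the problem and bound its value function. In Sect. 3 we give a sufficient condition for equilibrium and stationarity, and in Sect. 4 we verify it at every cluster point, which completes the proof. "Appendix A" treats the nonconvex and inexact variant of the scheme. "Appendix B" lists the steps of the earlier proofs that are avoided.

As for notation, $\nabla_1 f$ and $\nabla_2 f$ are the partial gradients of $f$ with respect to its two blocks of variables, and $N_C(a)$ is the normal cone to a convex set $C$ at $a\in C$. We use two basic facts about a differentiable function $\psi$ on $C$.

- *Minimum principle.* A minimizer $a$ satisfies $\nabla\psi(a)^T(b-a)\ge0$ for all $b\in C$, that is, $0\in\nabla\psi(a)+N_C(a)$.
- *Gradient inequality.* If $\psi$ is convex on $C$, then $\psi(b)\ge\psi(a)+\nabla\psi(a)^T(b-a)$ for all $a,b\in C$. In this case the minimum principle is also sufficient for optimality.

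## 2 The relaxed bilevel problem

The following assumptions, which are those of [5], are in force in Sects. 2–4:

- $X\subseteq\mathbb R^{n_0}$ and $U\subseteq\mathbb R^{n_1}$ are nonempty, convex and compact;
- $F,f:\mathbb R^{n_0}\times\mathbb R^{n_1}\to\mathbb R$ are continuously differentiable;
- $F$ is convex on $Z\triangleq X\times U$, and $f$ is convex on $O\times U$ for some open convex set $O\supseteq X$.

Write $z=(x,y)$. Let $\varphi(x)\triangleq\min_{w\in U}f(x,w)$, and let $S(x)$ be the set of minimizers. The bilevel problem is to minimize $F(x,y)$ subject to $x\in X$ and $y\in S(x)$. For a fixed $\varepsilon>0$, its relaxation is

$$
\underset{z\in Z}{\text{minimize}}\ \ F(z)\qquad\text{s.t.}\quad c(z)\triangleq f(x,y)-\varphi(x)-\varepsilon\le0. \tag{SBP$_\varepsilon$}
$$

For $(u,w)\in Z$, set

$$
\ell(x;u,w)\triangleq f(u,w)+\nabla_1f(u,w)^T(x-u),\qquad g(z;u,w)\triangleq f(x,y)-\ell(x;u,w)-\varepsilon .
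$$

The function $g$ is jointly continuous, and it is convex in $z$ on $Z$.

**Proposition 1** *Let $u\in X$ and $w\in S(u)$. Then $c\le g(\bullet;u,w)$ on $Z$. At every point $(u,y)$, the function $c$ is differentiable and has the same value and gradient as $g(\bullet;u,w)$.*

*Proof* For $x\in O$ and $y\in U$, the gradient inequality and the minimum principle for $w$ give

$$
f(x,y)\ge\ell(x;u,w)+\nabla_2f(u,w)^T(y-w)\ge\ell(x;u,w).
$$

Minimizing over $y$ and using $\varphi(x)\le f(x,w)$, we get

$$
0\le\varphi(x)-\ell(x;u,w)\le f(x,w)-\ell(x;u,w)=o(\|x-u\|).
$$

All the claims follow, since $g(z;u,w)-c(z)=\varphi(x)-\ell(x;u,w)$. □

In particular, $c$ is differentiable at every point of $Z$. The next definition is [5, Definition 3] with the two blocks of variables written together.

**Definition 1** (*Stationary point*) A feasible point $\bar z$ of (SBP$_\varepsilon$) is stationary if, for some $\lambda\ge0$,

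$$
0\in\nabla F(\bar z)+\lambda\nabla c(\bar z)+N_Z(\bar z),\qquad\lambda c(\bar z)=0. \tag{1}
$$

## 3 A test for equilibrium and stationarity

The two-player game of [5] is

$$
\begin{array}{ll}
\text{player 1:}&\underset{z\in Z}{\text{minimize}}\ \ F(z)\quad\text{s.t.}\quad g(z;u,w)\le0,\\[2mm]
\text{player 2:}&\underset{(u,w)\in Z}{\text{minimize}}\ \ f(x,w)+\frac12\|u-x\|^2.
\end{array} \tag{GNEP$_\varepsilon$}
$$

A point $(x,y,u,w)$ is an equilibrium if each player's choice is optimal given the other's. For player 2 this means exactly that $u=x$ and $w\in S(x)$.

**Proposition 2** *Let $\bar z=(\bar x,\bar y)\in Z$, $\bar w\in S(\bar x)$ and $\tau\ge0$, and put $\bar g\triangleq g(\bullet;\bar x,\bar w)$. Suppose that $\bar g(\bar z)\le0$ and*

$$
F(\bar z)\le F(z)+\frac\tau2\|z-\bar z\|^2\qquad\text{for all }z\in Z\text{ with }\bar g(z)<0. \tag{2}
$$

*Then $\bar z$ is stationary for (SBP$_\varepsilon$), and $(\bar x,\bar y,\bar x,\bar w)$ is an equilibrium of (GNEP$_\varepsilon$).*

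*Proof* The convex function $h(z)\triangleq F(z)+\frac\tau2\|z-\bar z\|^2-F(\bar z)$ is nonnegative on $P\triangleq\{p\in Z:\bar g(p)<0\}$. This set is nonempty because $\bar g(\bar x,\bar w)=-\varepsilon$. Hence

$$
\lambda\triangleq\inf_{p\in P}\frac{h(p)}{|\bar g(p)|}\in[0,\infty). \tag{3}
$$

We claim that $h+\lambda\bar g\ge0$ on $Z$. On $P$ this holds by (3). Let $z\in Z$ with $\bar g(z)\ge0$, and take $p\in P$ and $s>\bar g(z)/|\bar g(p)|$. Since $\bar g$ is convex and $\bar g(z)+s\bar g(p)<0$, the point $(z+sp)/(1+s)$ lies in $P$. The convexity of $h$ then gives $h(z)+sh(p)\ge0$. Letting $s\downarrow\bar g(z)/|\bar g(p)|$ and taking the infimum over $p$ proves the claim.

Since $h(\bar z)=0$ and $\bar g(\bar z)\le0$, the claim forces $\lambda\bar g(\bar z)=0$. Thus $\bar z$ minimizes $h+\lambda\bar g$ on $Z$, and the minimum principle yields

$$
0\in\nabla F(\bar z)+\lambda\nabla\bar g(\bar z)+N_Z(\bar z),\qquad\lambda\bar g(\bar z)=0. \tag{4}
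$$

By Proposition 1, $c(\bar z)=\bar g(\bar z)\le0$ and (4) coincides with (1), so $\bar z$ is stationary.

By (4), $\bar z$ also minimizes the convex function $F+\lambda\bar g$ on $Z$. Therefore $F(z)\ge F(z)+\lambda\bar g(z)\ge F(\bar z)$ whenever $z\in Z$ and $\bar g(z)\le0$. So $\bar z$ is optimal for player 1, and $(\bar x,\bar w)$ is optimal for player 2 because $\bar w\in S(\bar x)$. □

**Remark 1** In [5], a feasible point $(\bar z,\bar u,\bar w)$ of the game is called a KKT point if $\bar u=\bar x$, $0\in\nabla_2f(\bar x,\bar w)+N_U(\bar w)$, and (4) holds for some $\lambda\ge0$. The second condition means $\bar w\in S(\bar x)$. Hence Proposition 1 also gives both directions of the correspondence between KKT points and stationary points in [5, Theorem 3.1].

## 4 Convergence of the scheme for (SBP$_\varepsilon$)

Write $z^k=(x^k,y^k)$ and $g_k\triangleq g(\bullet;x^k,w^k)$.

> **Algorithm 1** (Lampariello and Sagratella [5])
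>
> **Data:** $\tau\ge0$, $z^0\in Z$, $w^0\in S(x^0)$. For $k=0,1,\dots$:
>
> (S.1) choose a minimizer $z^{k+1}$ of $F(z)+\frac\tau2\|z-z^k\|^2$ on $C_k\triangleq\{z\in Z:g_k(z)\le0\}$;
>
> (S.2) choose $w^{k+1}\in S(x^{k+1})$.

The scheme is well defined, since $C_k$ is compact and contains $(x^k,w^k)$. In [5] it is also required that $\tau>0$ and $y^0\in S(x^0)$, so the following statement contains [5, Theorem 4.1].

**Theorem 4.1** *Under the assumptions of Sect. 2, with $\varepsilon>0$, every cluster point $(\bar x,\bar y,\bar w)$ of the iterates $(x^k,y^k,w^k)$ of Algorithm 1 yields an equilibrium $(\bar x,\bar y,\bar x,\bar w)$ of (GNEP$_\varepsilon$) and a stationary point $\bar z=(\bar x,\bar y)$ of (SBP$_\varepsilon$).*

*Proof* By Proposition 1,

$$
g_{k+1}(z^{k+1})=c(z^{k+1})\le g_k(z^{k+1})\le0. \tag{5}
$$

So, for $k\ge1$, we have $z^k\in C_k$, and (S.1) gives $F(z^{k+1})\le F(z^k)$. Consequently $F(\bar z)\le F(z^k)$ for all $k\ge1$.

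Let $(z^k,w^k)\to(\bar z,\bar w)$ along an index set $\mathcal K$, and put $\bar g\triangleq g(\bullet;\bar x,\bar w)$. Taking limits in $g_k(z^k)\le0$ and in $f(x^k,w^k)\le f(x^k,w)$, $w\in U$, shows that $\bar g(\bar z)\le0$ and $\bar w\in S(\bar x)$.

Now fix $z\in Z$ with $\bar g(z)<0$. For all large $k\in\mathcal K$ we have $g_k(z)<0$, so $z\in C_k$ and

$$
F(\bar z)\le F(z^{k+1})\le F(z)+\frac\tau2\|z-z^k\|^2 .
$$

Passing to the limit in the two outer terms gives (2), and Proposition 2 applies. □

**Remark 2** Cluster points exist by compactness. The theorem therefore also shows, without a fixed point theorem, that (GNEP$_\varepsilon$) has an equilibrium.

**Remark 3** The proof does not show that $\|z^{k+1}-z^k\|\to0$, and for $\tau=0$ this can fail. For example, if $F=f=0$ and $X=U=[0,1]$, then every sequence $\{z^k\}$ in $Z$ is admissible.

## 5 Conclusions

The theorem of [5] rests on three observations. The linearized constraint majorizes the true one, so the objective values do not increase. A point that is strictly feasible in the limit is eventually feasible along the subsequence, which gives (2). Finally, (2) produces the multiplier (3), which certifies both stationarity and equilibrium. The condition $\varepsilon>0$ is what makes this multiplier finite, and we make no claim for $\varepsilon=0$. As in [5], the result concerns cluster points and does not assert convergence of the whole sequence.

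## Appendix A: Nonconvex objectives and inexact steps

Proposition 2 also gives [5, Theorem B.1]. We keep the assumptions of Sect. 2, except that $F$ may be nonconvex and the closed convex set $X$ may be unbounded. The proofs of Propositions 1 and 2 did not use the boundedness of $X$.

Let $\widetilde F(z;\zeta)$ be convex and differentiable in $z$. Assume that its gradient $\nabla\widetilde F$ with respect to $z$ is jointly continuous and satisfies $\nabla\widetilde F(\zeta;\zeta)=\nabla F(\zeta)$.

> **Algorithm 2** (Lampariello and Sagratella [5])
>
> **Data:** $\tau>0$, $\gamma\in(0,1]$, $\delta_k\ge0$, $x^0\in X$, $y^0,w^0\in S(x^0)$. For $k=0,1,\dots$:
>
> (S.1a) choose $v^k\in C_k$ within distance $\delta_k$ of the minimizer $\hat z^k$ of $\widetilde F(z;z^k)+\frac\tau2\|z-z^k\|^2$ on $C_k$;
>
> (S.1b) set $z^{k+1}=z^k+\gamma(v^k-z^k)$;
>
> (S.2) choose $w^{k+1}\in S(x^{k+1})$.

**Theorem A.1** *In this setting, suppose that $\nabla F$ is $L$-Lipschitz, that $\gamma L<\tau$, and that the sublevel sets of $F$ in $Z$ are bounded. Put $d^k\triangleq\hat z^k-z^k$.*

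(i) *If $\sum_k\big(\delta_k\|\nabla F(z^k)\|+\delta_k^2\big)<\infty$, then $\{(z^k,w^k)\}$ is bounded. For each cluster point $(\bar z,\bar w)$, the point $\bar z$ is stationary for (SBP$_\varepsilon$) and $(\bar z,\bar x,\bar w)$ is a KKT point of (GNEP$_\varepsilon$).*

(ii) *If $\delta_k=0$ for all $k$, then, for every $\rho>0$, the condition $\|d^k\|\le\rho$ is met within $\mathcal O(\rho^{-2})$ iterations.*

*Proof* We begin with the standard descent estimate, as in [5]. We have $z^0\in C_0$. If $z^k\in C_k$, then $z^{k+1}\in C_k$ by convexity, and so $z^{k+1}\in C_{k+1}$ as in (5). The minimum principle for $\hat z^k$ reads

$$
\big[\nabla\widetilde F(\hat z^k;z^k)+\tau d^k\big]^T(z-\hat z^k)\ge0\qquad\text{for all }z\in C_k. \tag{6}
$$

Taking $z=z^k$ and using the monotonicity of $\nabla\widetilde F(\bullet;z^k)$ gives $\nabla F(z^k)^Td^k\le-\tau\|d^k\|^2$. Combine this with the Taylor bound $F(b)\le F(a)+\nabla F(a)^T(b-a)+\frac L2\|b-a\|^2$ and with $\|v^k-z^k\|^2\le2\|d^k\|^2+2\delta_k^2$. We obtain

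$$
F(z^{k+1})\le F(z^k)-\gamma(\tau-\gamma L)\|d^k\|^2+\gamma\delta_k\|\nabla F(z^k)\|+\gamma^2L\delta_k^2 .
$$

The function $F$ is bounded below on $Z$, since its sublevel sets there are compact. Summing over $k$ therefore shows that the iterates stay in one sublevel set and that $M\triangleq\sum_k\|d^k\|^2<\infty$. At most $M\rho^{-2}$ indices have $\|d^k\|>\rho$. In the exact case $M\le(F(z^0)-\min_ZF)/(\gamma(\tau-\gamma L))$, which proves (ii).

Let $(z^k,w^k)\to(\bar z,\bar w)$ along $\mathcal K$. As in Theorem 4.1, we have $\bar w\in S(\bar x)$ and $\bar g(\bar z)\le0$, and each $z\in Z$ with $\bar g(z)<0$ lies in $C_k$ for large $k\in\mathcal K$. Since $d^k\to0$, the limit of (6) is $\nabla F(\bar z)^T(z-\bar z)\ge0$. This is (2) for the linear objective $z\mapsto\nabla F(\bar z)^Tz$, with proximal parameter zero. Proposition 2, applied to this objective, gives (1) and (4). These conditions involve the objective only through its gradient at $\bar z$, so they hold for $F$ too. In view of Remark 1, this proves (i). □

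## Appendix B: On the connections with earlier proofs

The works [4, 7, 9, 11, 12] treat more general problems, and some of them study different algorithms. The comparison below concerns only what is needed to obtain Theorem 4.1.

| Task | Earlier arguments | Present proof |
|---|---|---|
| Differentiate $\varphi$ | Convexity of $\varphi$, computation of $\partial\varphi$, and a differentiability theorem [5] | The two inequalities in Proposition 1 |
| Control $z^{k+1}$ | Sufficient decrease and vanishing steps [5, 7, 9, 11, 12] | $F(\bar z)\le F(z^{k+1})$ |
| Pass to the limit | Stability of feasible sets [4, 5], epigraphical nesting [9], bounded multipliers [11, 12], or strictly feasible test points [7] | The test points of [7], with no limit taken in $z^{k+1}$ |
| Obtain (1) | Extension to all feasible points and a separate multiplier rule, or multipliers for every subproblem | Formula (3), using strictly feasible points only |

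In particular, the closest route, that of [7], takes the convexity and smoothness of $\varphi$ as inputs, proves that the steps vanish, and ends with Bouligand stationarity, which must still be converted into (1). The proof in Sects. 2–4 needs neither the convexity of $\varphi$, nor the continuity of $\nabla\varphi$, nor vanishing steps, nor tangent cones.

## References

1. Bank, B., Guddat, J., Klatte, D., Kummer, B., Tammer, K.: Non-Linear Parametric Optimization. Akademie-Verlag, Berlin (1982)
2. Benveniste, L.M., Scheinkman, J.A.: On the differentiability of the value function in dynamic models of economics. Econometrica **47**(3), 727–732 (1979)
3. Clausen, A., Strub, C.: Reverse calculus and nested optimization. J. Econ. Theory **187**, 105019 (2020)
4. Dolgopolik, M.V.: DC semidefinite programming and cone constrained DC optimization: theory and local search methods. arXiv:2102.01481 (2021)
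5. Lampariello, L., Sagratella, S.: Numerically tractable optimistic bilevel problems. Comput. Optim. Appl. (2020). doi:10.1007/s10589-020-00178-y
6. Milgrom, P., Segal, I.: Envelope theorems for arbitrary choice sets. Econometrica **70**(2), 583–601 (2002)
7. Pang, J.-S., Razaviyayn, M., Alvarado, A.: Computing B-stationary points of nonsmooth DC programs. Math. Oper. Res. **42**(1), 95–118 (2017). arXiv:1511.01796
8. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
9. Sempere, G.M., de Oliveira, W., Royset, J.O.: A proximal-type method for nonsmooth and nonconvex constrained minimization problems. arXiv:2407.07471 (2024)
10. Slater, M.: Lagrange multipliers revisited. Cowles Commission Discussion Paper, Mathematics 403 (1950)
11. Tran Dinh, Q., Diehl, M.: Sequential convex programming methods for solving nonlinear optimization problems with DC constraints. arXiv:1107.5841 (2011)
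12. Ye, J.J., Yuan, X., Zeng, S., Zhang, J.: Difference of convex algorithms for bilevel programs with applications in hyperparameter selection. Math. Program. **198**, 1583–1616 (2023). arXiv:2102.09006
13. Zangwill, W.I.: Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs (1969)
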